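# A short proof of convergence for distributed iterations of ∞-nonexpansive maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Borkar's theorem on the distributed computation of fixed points of an ∞-nonexpansive map of $\mathbb R^d$. If a fixed point exists, the stepsizes taper suitably, the update schedule is uniformly irreducible and the delays obey a moment bound, then the iterates converge almost surely to a single fixed point. No differential equation is used.

**Keywords.** Distributed algorithm; ∞-nonexpansive map; random delays; tapering stepsize; quasi-Fejér sequence.

## 1. Introduction

Dynamic programming equations, and many linear systems, take the form $F(x)=x$ with $F$ nonexpansive in the maximum norm [2]. Borkar [3] studied a distributed iteration for such equations, in which randomly chosen components are updated from outdated information. Following [5], he used tapering stepsizes to damp the delays, and he proved that the iterates approach the set of fixed points almost surely.

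His proof has three parts. Solutions of a nonautonomous o.d.e. are shown to converge by an induction over the faces of a cube, using Lipschitz extension and Brouwer's theorem as in Borkar and Soumyanath [6]. The update schedule is analysed through the occupation measures of a controlled Markov chain. Tracking estimates and a perturbation theorem then carry the conclusion from the o.d.e. to the algorithm. Later work on related schemes with noise [1, 4, 9, 12] also passes to a continuous time limit. In particular, Yu, Wan and Sutton [12] obtain a single limit point by shadowing, for special stepsizes and without delays, and they appeal to [6] in the nonexpansive case.

We argue directly with one limit point $y$ of the iterates. If $y$ is not fixed, we find a fixed point $z$ and a coordinate attaining $\|z-y\|_\infty$ in which $F$ pushes $y$ strictly towards $z$. Shortly before each close approach to $y$, the iterates must then have been farther from $z$ by a definite amount. This is impossible, because their distance from $z$ converges. Beyond elementary analysis and probability, we need only Banach's contraction principle and the almost sure convergence of $L^2$-bounded martingales.

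Several ingredients are borrowed. The coordinates that attain the distance to a fixed point are central to [6], and to the earlier work of Tseng, Bertsekas and Tsitsiklis [11], who treat bounded delays under further conditions on the map. We find $z$ using Browder's approximating contractions [7]. The passage from a limit point to a limit is the usual quasi-Fejér argument [8]. The boundedness observation below, the martingale in Lemma 3.1 and the idea of truncating the delays are adapted from [3]. For other results on large random delays, see [10].

We next describe the model and the theorem. Section 2 contains the deterministic argument, §3 verifies its hypotheses along almost every sample path, and §4 illustrates the scope of the result.

Write $I=\{1,\dots,d\}$ and $\|x\|=\max_i|x_i|$. Throughout, $F:\mathbb R^d\to\mathbb R^d$ satisfies
$$\|F(x)-F(y)\|\le\|x-y\|,\qquad x,y\in\mathbb R^d,$$
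and $G=\{x: F(x)=x\}$ is nonempty. The stepsizes $a(n)\in(0,1)$ are deterministic and, for some $r\in(0,1)$,
$$a(n+1)\le a(n),\qquad \sum_n a(n)=\infty,\qquad \sum_n a(n)^{1+r}<\infty. \tag{1}$$
Put $t_n=\sum_{k<n}a(k)$.

Let $S$ be a family of nonempty subsets of $I$ whose union is $I$. At time $n$, the components in a random set $Y_n\in S$ are updated, with random delays $\tau_{ij}(n)\in\{0,\dots,n\}$, where $\tau_{ii}(n)=0$. From an arbitrary, possibly random, $X(0)$, the algorithm is
$$X_i(n+1)=X_i(n)+a(n)\mathbf 1\{i\in Y_n\}\,[F_i(X^i(n))-X_i(n)], \tag{2}$$
where
$$X^i(n)=\big(X_1(n-\tau_{i1}(n)),\dots,X_d(n-\tau_{id}(n))\big).$$
Let $\mathcal G_n$ be the $\sigma$-field generated by all $X(m)$, $Y_m$ and $\tau_{ij}(m)$ with $m\le n$. We impose two conditions.

**(H1)** There are $\delta\in(0,1)$ and a strongly connected directed graph on $S$ such that, for every edge $A\to B$ and every $n$,
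$$P(Y_{n+1}=B\mid\mathcal G_n)\ge\delta\,\mathbf 1\{Y_n=A\}\quad\text{a.s.}$$

**(H2)** There are $b>r$ and $C<\infty$ such that $E[\tau_{ij}(n)^b]\le C$ for all $i,j,n$.

The iterates are bounded on every sample path. Indeed, fix $x^*\in G$ and consider the cube $\{x:\|x-x^*\|\le\|X(0)-x^*\|\}$, which $F$ maps into itself. It is a product of intervals, so if it contains $X(0),\dots,X(n)$, it contains each $X^i(n)$. It then contains $X(n+1)$, since (2) takes a convex combination in each coordinate. Thus all the vectors $X(n)$ and $F(X^i(n))$ lie in this cube. Its diameter is $K=2\|X(0)-x^*\|$, so (2) gives
$$\|X(n)-X(m)\|\le K\min(1,\,t_n-t_m),\qquad m\le n. \tag{3}$$

**Theorem 1.1.** *Let $F$ be ∞-nonexpansive with $G\ne\emptyset$, and assume* (1), (H1) *and* (H2). *Then $X(n)$ converges almost surely to a point of $G$, which may depend on the sample path. In particular, $X(n)\to G$ a.s.*

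This contains Theorem 1.1 of [3], whose conclusion is $X(n)\to G$ a.s. The stepsize conditions of that paper include (1), and its assumption (A1) implies (H1). Its assumption (A2) is a conditional moment bound of order $b\ge r/(1-r)>r$, which gives (H2) on taking expectations. We do not need its requirement $a(n+1)/a(n)\to1$ or its further stepsize assumption (A3).

## 2. An associated deterministic iteration

With $F$ and $a(n)$ as above, consider a sequence in $\mathbb R^d$ satisfying
$$x_i(n+1)=x_i(n)+\lambda_i(n)[F_i(x(n))-x_i(n)]+e_i(n),\qquad 0\le\lambda_i(n)\le a(n). \tag{4}$$

**Theorem 2.1.** *Suppose that there are $K<\infty$, $c>0$ and $\varepsilon_m\to0$ such that*

(i) $\|x(n)-x(m)\|\le K(t_n-t_m)$ *for all $m<n$;*

(ii) $\sum_{k=m}^{n-1}\lambda_i(k)\ge c(t_n-t_m)-\varepsilon_m$ *for all $m<n$ and $i\in I$;*

(iii) $\sum_n\|e(n)\|<\infty$.

*Then $x(n)$ converges to a point of $G$.*

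The proof rests on the following property of $F$.

**Lemma 2.1.** *For every $y\notin G$ there are $z\in G$, $i\in I$ and $\sigma\in\{-1,1\}$ such that*
$$\sigma(z_i-y_i)=\|z-y\|\qquad\text{and}\qquad \sigma(F_i(y)-y_i)>0.$$

*Proof.* Replacing $F$ by $F(y+\cdot)-y$, we may take $y=0$, so that $F(0)\ne0$. For $\theta\in(0,1)$, the contraction $\theta F$ has a fixed point $z^\theta=\theta F(z^\theta)$, and $z^\theta\neq0$. These points are bounded, since for $x^*\in G$ the inequality
$$\|z^\theta-x^*\|\le\theta\|z^\theta-x^*\|+(1-\theta)\|x^*\|$$
gives $\|z^\theta-x^*\|\le\|x^*\|$. Choose $i$ and $\sigma$, depending on $\theta$, with $\sigma z_i^\theta=\|z^\theta\|$. By nonexpansivity,
$$\sigma F_i(0)\ge\sigma F_i(z^\theta)-\|z^\theta\|=(\theta^{-1}-1)\|z^\theta\|>0.$$
Let $\theta\to1$ along a sequence on which $(i,\sigma)$ is constant and $z^\theta$ converges. The limit $z$ satisfies $z=F(z)$ and $\sigma z_i=\|z\|$. □

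*Proof of Theorem 2.1.* For $z\in G$, nonexpansivity and (4) give
$$|x_i(n+1)-z_i|\le(1-\lambda_i(n))|x_i(n)-z_i|+\lambda_i(n)\|x(n)-z\|+|e_i(n)|.$$
Hence $\|x(n)-z\|+\sum_{k\ge n}\|e(k)\|$ is nonincreasing, and by (iii) the distance $\|x(n)-z\|$ converges. In particular, $x(n)$ is bounded and has a limit point $y$, and
$$\lim_{n\to\infty}\|z-x(n)\|=\|z-y\|\qquad\text{for every }z\in G. \tag{5}$$
If $y\in G$, taking $z=y$ finishes the proof.

Suppose that $y\notin G$, and take $z,i,\sigma$ from Lemma 2.1. By continuity there is $\eta>0$ such that
$$\sigma(F_i(x)-x_i)\ge\eta\qquad\text{whenever }\|x-y\|\le\eta. \tag{6}$$
Fix $s>0$ with $Ks<\eta$. Let $n\to\infty$ along a subsequence on which $x(n)\to y$, and let $m=m(n)$ be the least index with $t_m\ge t_n-s$. Then $m\to\infty$. For large $n$ we have $s-a(m-1)<t_n-t_m\le s$, so $t_n-t_m\to s$.

For large $n$ in the subsequence, (i) shows that $x(m),\dots,x(n)$ all lie within $\eta$ of $y$. Summing (4) from $m$ to $n-1$ and using (6), we get
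$$\sigma(z_i-x_i(n))\le\|z-x(m)\|-\eta\sum_{k=m}^{n-1}\lambda_i(k)+\sum_{k\ge m}\|e(k)\|.$$
The left side tends to $\sigma(z_i-y_i)=\|z-y\|$. Applying (5), (ii) and (iii) to the three terms on the right yields
$$\|z-y\|\le\|z-y\|-\eta cs,$$
a contradiction. □

## 3. Proof of Theorem 1.1

Algorithm (2) has the form (4), with
$$\lambda_i(n)=a(n)\mathbf 1\{i\in Y_n\},\qquad e_i(n)=\lambda_i(n)[F_i(X^i(n))-F_i(X(n))].$$
Condition (i) follows from (3). We check the other two.

**Lemma 3.1.** *Almost surely, condition* (ii) *holds with $c=\delta^N/N$, where $N=|S|$.*

*Proof.* For $A\in S$, put $T_A=\sum_{k=m}^{n-1}a(k)\mathbf 1\{Y_k=A\}$. Write $o(1)$ for a quantity that almost surely tends to zero as $m\to\infty$, uniformly in $n>m$.

For $B\in S$, the partial sums of
$$\sum_k a(k)\big[\mathbf 1\{Y_{k+1}=B\}-P(Y_{k+1}=B\mid\mathcal G_k)\big]$$
form a martingale. It is bounded in $L^2$ because $\sum_k a(k)^2<\infty$, so it converges a.s. For an edge $A\to B$, (H1) therefore gives
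$$\delta T_A\le\sum_{k=m}^{n-1}a(k)\mathbf 1\{Y_{k+1}=B\}+o(1).$$
Since $a(k)$ is nonincreasing, the sum on the right is at most
$$T_B+\sum_{k=m}^{n-2}(a(k)-a(k+1))+a(n-1)=T_B+a(m).$$
Thus $\delta T_A\le T_B+o(1)$ along every edge.

Any $A$ is joined to any $B$ by a directed path of at most $N$ edges, so $\delta^NT_A\le T_B+o(1)$ for all $A,B\in S$. Summing over $A$ gives
$$\delta^N(t_n-t_m)\le NT_B+o(1).$$
Given $i\in I$, choose $B\in S$ containing $i$. Then $T_B\le\sum_{k=m}^{n-1}\lambda_i(k)$, which proves (ii). □

**Lemma 3.2.** *Almost surely, $\sum_n\|e(n)\|<\infty$.*

*Proof.* Let $\tau(n)=\max_{i,j}\tau_{ij}(n)$. By nonexpansivity and (3),
$$\|e(n)\|\le Ka(n)D_n,\qquad\text{where }D_n=\min\Big(1,\sum_{l=1}^{\tau(n)}a(n-l)\Big).$$
Every term of this sum is at least $a(n)$, so discarding the terms with $l>\lceil1/a(n)\rceil$ does not change $D_n$. For the remaining $l$ we have both $a(n)\le2/l$ and $a(n)\le a(n-l)$, whence
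$$a(n)=a(n)^{1-r}a(n)^r\le2\,l^{r-1}a(n-l)^r.$$
It follows that
$$a(n)D_n\le2\sum_{l=1}^{n}l^{r-1}a(n-l)^{1+r}\,\mathbf 1\{\tau(n)\ge l\}.$$
By (H2) and Markov's inequality, $P(\tau(n)\ge l)\le d^2Cl^{-b}$. Using (1) and $b>r$, we obtain
$$E\sum_n a(n)D_n\le2d^2C\sum_{l\ge1}l^{r-1-b}\sum_{k\ge0}a(k)^{1+r}<\infty.$$
So $\sum_n a(n)D_n<\infty$ a.s. This suffices, since $K$ is finite on every sample path. □

*Proof of Theorem 1.1.* By (3) and Lemmas 3.1 and 3.2, almost every sample path satisfies the hypotheses of Theorem 2.1, and hence converges to a point of $G$. □

The theorem also holds for a weighted norm $\max_i|x_i|/w_i$ with all $w_i>0$, because the substitution $x_i\mapsto x_i/w_i$ preserves the form of (2).

## 4. Examples

The first example shows what Theorem 1.1 adds to [3]. The other two show that two of the hypotheses cannot be relaxed in the obvious way.

(a) *Agreement.* Let $F(x)=Mx$ with $M$ an irreducible stochastic matrix, so that $G$ consists of the constant vectors. Convergence to $G$ says that the differences between components tend to zero. Under (1), (H1) and (H2), Theorem 1.1 says that the components also have a common limit. If $a(n)=1/(n+2)$, then $r$ can be taken arbitrarily small, and a uniform moment bound of any positive order on the delays is enough.

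(b) *Infrequent updates.* Condition (ii) of Theorem 2.1 cannot be replaced by $\sum_n\lambda_i(n)=\infty$ for all $i$. Take $F(x_1,x_2)=(x_2,-x_1)$, so that $G=\{0\}$, and start at $(1,1)$ with no delays. In phase $k=1,2,\dots$, update only coordinate $1$ if $k$ is odd and only coordinate $2$ if $k$ is even. Continue the phase until its stepsizes total at least $1$ and the updated coordinate $x_i$ is within $4^{-k}$ of $F_i(x)$, which is constant during the phase. Each phase then ends with $\|x\|\ge1-\sum_{j\ge1}4^{-j}=2/3$.

(c) *Pseudononexpansive maps.* Lemma 2.1 applies nonexpansivity to two points that need not be fixed. Theorem 1.1 fails if $F$ is only continuous with $\|F(x)-z\|\le\|x-z\|$ for all $x$ and all $z\in G$. Write $x=(u,w)\in\mathbb R\times\mathbb R^2$, let $|w|$ be the Euclidean length, and let $Q$ be rotation by $\pi/3$. Set $F(u,0)=0$ and
$$F(u,w)=\min(|u|,2|w|)\,\big(1,\;Qw/|w|\big),\qquad w\ne0.$$
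Then $F$ is continuous, $G=\{0\}$ and $\|F(x)\|\le\|x\|$. Suppose that $u=1$ and $|w|\ge1/2$. An undelayed update of all coordinates with stepsize $a$ keeps $u=1$, and the new $w$ has length at least $(1-a)|w|+a/2\ge1/2$. So the iterates do not approach $G$. The application to network flows mentioned at the end of [3], which lies outside its Theorem 1.1, therefore needs more than pseudononexpansivity, and we make no claim about it.
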